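\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\calb}{\mathcal B}
\newcommand{\cals}{\mathcal S}
\newcommand{\call}{\mathcal L}
\newcommand{\calk}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{{\Large\bf Which Polymatroids Are Queues?\\
-- The Inverse Problem for Conservation Laws}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean work vectors achievable in a multiclass single-server queue form the base of a polymatroid. We determine which polymatroids arise in this way, allowing arbitrary stationary input. Up to closure, their set functions form a polyhedral cone, for which we give explicit generators. Every interior point of the cone is realized exactly, at any prescribed loads. Already with three classes the cone is smaller than the supermodular cone: every stationary queue obeys a third-order inequality that does not follow from the conservation laws. We list all the inequalities for up to four classes, and identify the symmetric functions and the matroids in the cone. We then show that independence of the $n$ classes imposes further linear inequalities if and only if $n\ge5$. Finally, the best factor within which queues approximate all increasing supermodular functions is $2^n/n^{\Theta(1)}$, and deciding whether a linear inequality holds for all queues is coNP-complete.
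\end{abstract}

\section{Introduction}
\label{sec:intro}

In a single-server queue with a set $E$ of $n$ job classes, let $b(A)$ be the mean work of the classes in $A$ when they have priority over the rest. Then $b$ is increasing and supermodular, and it determines everything that scheduling can achieve for the mean work vector: the performance space is the base polytope of $b$. Refer to Coffman and Mitrani \cite{cm}, Federgruen and Groenevelt \cite{fg}, Shanthikumar and Yao \cite{sy}, and Green and Stidham \cite{gs}.

Lu and Yao \cite{ly} use this connection in the opposite direction. They start from an arbitrary submodular function, and view its minimization as the scheduling of a queue under side constraints. Their mapping is at the level of linear programs, so they have no need to exhibit the queue. But is there one? Given a polymatroid, can we find traffic that has its base as the performance polytope? If not, queues must obey laws that supermodularity does not capture, and we would like to know what these are.

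In this paper we answer the question for the single-server queue with stationary input. The answer is in terms of what we call {\it ladders}: maxima of affine set functions whose slope vectors form a chain. A ladder is {\it rooted} at class $i$ by setting it to zero on all sets that miss $i$. Our main result, Theorem \ref{thm:main}, says that the rooted ladders generate a polyhedral cone $\calk$, that the function $b$ of every queue lies in $\calk$, and that every interior point of $\calk$ is the function $b$ of some queue.

One consequence is that for disjoint sets of classes $A,B,C$,
\begin{equation}
\label{third}
b(A\cup B\cup C)+b(A)+b(B)+b(C)\ \ge\ b(A\cup B)+b(A\cup C)+b(B\cup C),
\end{equation}
whatever the dependence in the input. For instance, the triangle $\{x\in[0,1]^3: x_1+x_2+x_3=2\}$ is the base of a polymatroid, but is not even a limit of performance polytopes. With three classes, (\ref{third}) is the only new law; with four classes, $\calk$ is described by 25 inequalities. Up to four classes, independent traffic obeys no further linear inequality. From five classes on, it does.

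We know of no earlier treatment of this inverse problem. The papers above, and the extension by Bertsimas and Ni\~no-Mora \cite{bnm}, go from a system to its polytope. Our necessity proof starts from Brumelle's formula \cite{brumelle}, whose fluid versions appear in \cite{kzv,miyazawa}. The point is that this formula and Reich's formula for the workload together account for all the constraints. The decomposition into rooted functions resembles Sprumont's \cite{sprumont} decomposition of games with a population monotonic allocation scheme into games with a veto player.

The closest known obstruction comes from graph cuts. The negative of a ladder is representable by a minimum cut with auxiliary nodes, and \v Zivn\'y, Cohen and Jeavons \cite{zcj} show that some submodular functions of four variables are not. That obstruction cannot yield (\ref{third}), since all submodular functions of three variables are representable \cite{bm}. The analogous question for entropy leads to the non-Shannon inequalities of Zhang and Yeung \cite{zy}; there, in contrast, the cone is not polyhedral \cite{matus}.

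Section \ref{sec:prelim} sets up the model and the ladders, and \S\ref{sec:main} proves the characterization. In \S\ref{sec:laws} we derive the new inequalities and treat several special families, including the polymatroids of the groups in \cite{ly}. Independent classes are the subject of \S\ref{sec:indep}, and approximation and complexity that of \S\ref{sec:many}.

We keep to one server of constant speed, with work as the performance measure. Some such restriction is needed: if the set of feasible service rates may itself be any polymatroid, then every polymatroid is trivially a throughput region.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The Performance Polytope}

Let $E=\{1,\dots,n\}$, and write $x(A)=\sum_{i\in A}x_i$, $A+j=A\cup\{j\}$ and $A-j=A\setminus\{j\}$. ``Increasing'' is meant weakly. We work in the space of set functions that vanish at $\emptyset$, and denote by $\cals$ the cone of those that are increasing and supermodular. For $b\in\cals$, let
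$$\calb(b)=\{x:\ x(A)\ge b(A),\ A\subset E;\ x(E)=b(E)\}.$$
This is the base of the polymatroid with rank function
\begin{equation}
\label{dual}
f(B)=b(E)-b(E\setminus B),
\end{equation}
and (\ref{dual}) is a linear bijection from $\cals$ onto the cone of polymatroid rank functions.

Let $X_i(I)$ be the work of class $i$ that arrives in the time interval $I$. The $X_i$ are jointly stationary random measures on the line, with finite loads $\rho_i=\Ex X_i(0,1]$. Atoms represent jobs, and fluid input is allowed as well. Put $X_A=\sum_{i\in A}X_i$, and assume $X_E[-s,0]-s\to-\infty$ almost surely as $s\to\infty$. A unit-speed server that is fed only by the classes in $A$ has the workload
\begin{equation}
\label{reich}
W_A(t)=\max_{s\ge0}\,\{X_A[t-s,t]-s\}.
\end{equation}
The maximum is attained, by upper semicontinuity. Let $\tau_A$ be the least maximizer when $t=0$.

\begin{defn}
{\rm A {\it queue} is an input as above with $\Ex W_E(0)<\infty$. Its {\it workload function} is $b(A)=\Ex W_A(0)$.}
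\end{defn}

Under any non-idling policy, the work of the classes in $A$ is at least $W_A$, with equality if $A=E$ or if $A$ has preemptive priority. These are the conservation laws, and they make $\calb(b)$ the set of achievable mean work vectors \cite{gs,sy}. As $\calb(b)$ determines $b$, our task is to describe the workload functions.

Multiplying both time and work by $\lambda>0$ preserves the loads and multiplies $b$ by $\lambda$. We call this {\it rescaling}.

\subsection{Ladders}

\begin{defn}
{\rm A {\it ladder} is a set function of the form
\begin{equation}
\label{ladder}
h(A)=\max_{0\le k\le m}\{a^k(A)-t_k\},
\end{equation}
where $0=a^0\le a^1\le\dots\le a^m$ componentwise, $t_0=0$, and all $t_k\ge0$. A {\it rooted ladder} is a function $\ind\{i\in A\}\,h(A)$, with $h$ a ladder and $i\in E$. Let $\call$ and $\calk$ be the convex cones generated by the ladders and by the rooted ladders, respectively.}
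\end{defn}

Thus $b\in\calk$ if and only if
\begin{equation}
\label{rep}
b(A)=\sum_{i\in A}g_i(A),\qquad\mbox{with } g_1,\dots,g_n\in\call .
\end{equation}
For $S\ne\emptyset$, let $u_S(A)=\ind\{S\subseteq A\}$. This is the ladder $(|A\cap S|-|S|+1)^+$, rooted at any $i\in S$. The $u_S$ form a basis of the space. We write $b=\sum_S\hat b(S)u_S$, so that the $\hat b(S)$ are the M\"obius coefficients of $b$.

\begin{lem}
\label{lem:cones}
{\rm We have $\calk\subseteq\call\subseteq\cals$. Both $\calk$ and $\call$ are full-dimensional rational polyhedral cones.}
\end{lem}

\begin{pf}
A ladder is increasing and vanishes at $\emptyset$. Given $A$ and $B$, name them so that they have maximizing indices $k\le l$, respectively. Using $l$ for $A\cup B$ and $k$ for $A\cap B$ gives
$$h(A\cup B)+h(A\cap B)\ \ge\ h(A)+h(B)+(a^l-a^k)(A\setminus B)\ \ge\ h(A)+h(B).$$
Hence $\call\subseteq\cals$. Adding $h(E)$ to both $a^k_i$ and $t_k$, for every $k\ge1$, turns $h$ into $\ind\{i\in A\}h(A)$. Hence $\calk\subseteq\call$. Both cones contain all the $u_S$, so they are full-dimensional.

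In (\ref{ladder}) we need only the zero term and one maximizing term for each $A$. Repeating terms if necessary, we may take $m=2^n$. Fix a map $\kappa:2^E\to\{0,\dots,m\}$. The parameters $(a,t)$ for which $\kappa(A)$ is a maximizing index for every $A$ form a rational polyhedral cone, on which $h$ is linear in $(a,t)$. So the ladders form a finite union of rational polyhedral cones, and $\call$ is the sum of these cones. By (\ref{rep}), $\calk$ is a rational linear image of $\call^n$.
\end{pf}

\section{Realizability: Necessity and Sufficiency}
\label{sec:main}

\begin{lem}
\label{lem:nec}
{\rm Put $\bar W_A(t)=[W_A(t-)+W_A(t)]/2$. The workload function of any queue satisfies (\ref{rep}), with
\begin{equation}
\label{gi}
g_i(A)=\Ex\int_{(0,1]}\bar W_A(t)\,X_i(dt).
\end{equation}}
\end{lem}

\begin{pf}
The identity in (\ref{rep}) is Brumelle's formula. We derive it here to cover general input without second moments. We have $dW_A=dX_A-dt+dI$, where $I$ is continuous, increasing, and grows only when $W_A=0$. Since $d(W_A^2)=2\bar W_A\,dW_A$, and $\bar W_A=W_A$ outside a countable set,
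$$D:=W_A(1)^2-W_A(0)^2=2\int_{(0,1]}\bar W_A\,dX_A-2\int_0^1W_A\,dt .$$
In particular, $\Ex D^-\le2b(A)<\infty$. By stationarity,
$$D_M:=\min\{W_A(1)^2,M\}-\min\{W_A(0)^2,M\}$$
has mean zero. Its positive and negative parts increase to those of $D$ as $M\to\infty$. Hence $\Ex D=0$, which is the identity.

It remains to show $g_i\in\call$. Keeping one maximizer in (\ref{reich}) for each $A$, and listing these in increasing order, exhibits $A\mapsto W_A(t)$ as a ladder. Since $\call$ is closed and convex, it also contains $A\mapsto\bar W_A(t)$. The integrals in (\ref{gi}) are finite, as $g_i(A)\le g_i(E)\le b(E)$. Each linear inequality defining $\call$ holds for the integrand, and therefore for $g_i$.
\end{pf}

For the converse we need to turn a momentary workload into a mean workload. The root class does this. By arriving at exactly the speed of the server, it holds $W_A$ constant for all the sets $A$ that contain it.

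An {\it episode} is a deterministic input of finite total work, arriving over a bounded interval at an initially empty server. Its {\it area} is the set function $\int W_A(t)\,dt$. A {\it fluid episode} has piecewise constant input rates, and a {\it job episode} consists of finitely many jobs.

\begin{lem}
\label{lem:episode}
{\rm Every member of $\calk$ is a limit of areas of fluid episodes. Every interior point of $\calk$ is the area of a job episode.}
\end{lem}

\begin{pf}
If one episode starts after all the work of another has left, the areas add. Rescaling by $\lambda$ multiplies the area by $\lambda^2$. So the areas of either kind of episode form a convex cone.

Fix a ladder (\ref{ladder}) and a root $i$. Choose $\epsilon>0$ with $\epsilon a^m(E)\le1$ and $\epsilon t_k\le1$ for all $k$. Run through $m$ slots of unit length, in the order $k=m,m-1,\dots,1$. In slot $k$, each class $j$ arrives at rate $\epsilon(a^k_j-a^{k-1}_j)$, and class $i$ arrives at the additional rate $1-\epsilon(t_k-t_{k-1})\ge0$. After the last slot, class $i$ alone arrives at rate $1$ for a time $T$. Then all input stops.

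If $i\notin A$, the input rate of $A$ never exceeds $1$, and $W_A\equiv0$. If $i\in A$, the input minus the capacity over the last $k$ slots is $\epsilon(a^k(A)-t_k)$. The rates are constant within slots, so the maximum in (\ref{reich}) is attained at a slot boundary, and $W_A=\epsilon h(A)$ at the end of the last slot. It stays at this value for the time $T$. The area is therefore
$$\epsilon T\,\ind\{i\in A\}\,h(A)+R(A),$$
where $R$ does not depend on $T$. Dividing by $\epsilon T$ and letting $T\to\infty$ proves the first claim.

Next, take a fluid episode. At each multiple of $\delta$, deliver as one job per class the fluid of the preceding $\delta$ time units. Every $W_A$ changes by $O(\delta)$, uniformly in time, and vanishes outside a fixed bounded interval. So the closure of the cone of job areas contains $\calk$. A convex set in a finite-dimensional space contains the interior of its closure, which proves the second claim.
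\end{pf}

Below, a periodic input is made stationary by one uniform random shift, common to all classes.

\begin{thm}
\label{thm:main}
{\rm The closure of the set of workload functions is the polyhedral cone $\calk$. More precisely:

\noindent(i) Every workload function belongs to $\calk$.

\noindent(ii) Let $b$ be an interior point of $\calk$, and let $\rho_i>0$, $i\in E$, satisfy $\rho(E)<1$. There is a periodic queue, with finitely many jobs per period, that has loads $\rho_i$ and workload function $b$.

\noindent(iii) Every $b\in\calk$ is a limit of workload functions of queues that have Poisson arrivals with periodic rates, and i.i.d.\ exponential service times with the same mean for all classes.}
\end{thm}

\begin{pf}
Part (i) is Lemma \ref{lem:nec}. For the rest, repeat an episode of area $H$ with a period $P$ longer than the time needed to clear it. The resulting queue has workload function $H/P$, and rescaling by $P$ makes this $H$.

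(ii) Choose $\eta>0$ so that $b(A)-\eta|A|$ is still interior. Take a job episode with this area, and suppose it brings work $z_j$ of class $j$ and is cleared by time $P_0$. Put $w_j=\rho_jP-z_j$. For large $P$, we have $w(E)<P-P_0$ and $w_j\ge\sqrt{2\eta}$ for all $j$. Split $w_j$ into finitely many jobs whose squared sizes sum to $2\eta$. This is possible by continuity, since one piece gives $w_j^2$ and $N$ equal pieces give $w_j^2/N$. Append all these jobs to the episode, each arriving when the previous one leaves. A job of class $j$ and size $\sigma$ that is alone in the system adds $\ind\{j\in A\}\sigma^2/2$ to the area. The new episode thus has area $b$, fits in a period of length $P$, and brings work $\rho_jP$ of class $j$.

(iii) By Lemma \ref{lem:episode}, we may assume $b$ comes from a periodic fluid input of total load less than $1$, with rates $x_j(t)$ whose sum is at most some $R>0$. Given the shift, let class $j$ jobs arrive as a Poisson process of rate $Nx_j(t)$, with exponential sizes of mean $1/N$.

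Fix $A$ and the shift. Let $Y(s)=X_A[-s,0]-s$ for the fluid, and let $Y(s)+M(s)$ be the same quantity for the Poisson input. Since $\Ex M(s)=0$, we have $\Ex\sup(Y+M)\ge\sup Y$. There are $c,\gamma>0$, independent of the shift, with $Y(s)\le c-\gamma s$. So, for $0<\theta<1$,
$$\sup(Y+M)\ \le\ \sup Y+\theta c+\sup_s\{M(s)-\theta\gamma s\}.$$
We bound the last term by Kingman's martingale argument. The process $M$ has independent increments. For $0<\lambda<N$, an increment $\Delta M$ over an interval of length $s$ satisfies $\log\Ex e^{\lambda\Delta M}\le Rs\lambda^2/(N-\lambda)$. Hence $e^{\lambda(M(s)-\theta\gamma s)}$ is a supermartingale for $\lambda=N\theta\gamma/(R+\theta\gamma)$. The last supremum then exceeds $y$ with probability at most $e^{-\lambda y}$, and has mean at most $1/\lambda$. Average over the shift, let $N\to\infty$, and then let $\theta\to0$.
\end{pf}

\section{Laws beyond Supermodularity}
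\label{sec:laws}

\subsection{The New Inequalities}

\begin{cor}
\label{cor:third}
{\rm Every workload function satisfies (\ref{third}). It also satisfies
\begin{equation}
\label{pairs}
b(A)\ \ge\ \sum_{S\subseteq A,\ 1\le|S|\le2}\hat b(S),\qquad A\subseteq E.
\end{equation}}
\end{cor}

\begin{pf}
It suffices to check a rooted ladder $\ind\{i\in\cdot\}h$. If $i\notin A\cup B\cup C$, all terms of (\ref{third}) vanish. If, say, $i\in A$, then (\ref{third}) reads
$$h(A\cup B\cup C)+h(A)\ge h(A\cup B)+h(A\cup C).$$
Similarly, (\ref{pairs}) is trivial if $i\notin A$, and otherwise reads
$$h(A)\ge h(\{i\})+\sum_{j\in A-i}[h(\{i,j\})-h(\{i\})].$$
Both follow from the supermodularity of $h$.
\end{pf}

Inequality (\ref{pairs}) bears on side constraints. The limits $x_i\le d_i$ can be met if and only if $d(A)\ge b(A)$ for all $A$. Suppose we know only that $b=0$ on singletons and $b=1$ on pairs. Supermodularity then requires no more of the total than $d(E)\ge n-1$, as $(|A|-1)^+$ shows. In a queue, we must have $d(E)\ge\binom n2$.

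\begin{thm}
\label{thm:small}
{\rm For $n\le3$, we have $b\in\calk$ if and only if $\hat b\ge0$. For $n=4$, the cone $\calk$ is generated by the $u_S$ and the four functions
$$v_i(A)=\ind\{i\in A\}(|A|-2)^+ .$$
It is described by the 10 inequalities $\hat b(S)\ge0$, $1\le|S|\le2$, and the 15 inequalities
\begin{equation}
\label{four}
\sum_{j\in J}\hat b(E-j)+(|J|-1)\,\hat b(E)\ \ge\ 0,\qquad\emptyset\ne J\subseteq E.
\end{equation}}
\end{thm}

\begin{pf}
Let $b$ be a ladder rooted at $i$. Then $\hat b(S)=0$ if $i\notin S$. If $i\in S$, then $\hat b(S)$ is the coefficient at $S-i$ of the function $B\mapsto b(B+i)$, which is nonnegative, increasing and supermodular. Hence $\hat b(S)\ge0$ for $|S|\le3$, and this settles $n\le3$.

For $n=4$, supermodularity also gives $\hat b(S)+\hat b(E)\ge0$ for each triple $S\ni i$. The coefficients of $v_i$ are $1$ on these triples, $-1$ on $E$, and $0$ elsewhere. So if $\hat b(E)<0$, subtracting $|\hat b(E)|v_i$ leaves nonnegative coefficients. This identifies the generators.

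Consequently, a general $b$ is in $\calk$ if and only if $\hat b(S)\ge0$ for $|S|\le2$ and there is $y\ge0$ with
$$y(E)\ge-\hat b(E),\qquad\quad y(E)-y_j\le\hat b(E-j),\quad j\in E.$$
Summing over $j\in J$ and using $y(J)\le y(E)$ yields (\ref{four}). Conversely, assume (\ref{four}). If $\hat b(E)\ge0$, take $y=0$. Otherwise put $s=-\hat b(E)$. Then (\ref{four}) gives $\sum_j(s-\hat b(E-j))^+\le s$, so we can choose $y_j\ge(s-\hat b(E-j))^+$ with $y(E)=s$.
\end{pf}

Thus (\ref{third}) is no longer sufficient with four classes. The function $(|A|-2)^+\in\cals$ satisfies (\ref{third}), but violates (\ref{four}) for $|J|\ge3$.

\begin{rem}
{\rm For $n\le3$, all of $\calk$ is attained. A single job has area proportional to $u_{\{j\}}$. For $|S|\ge2$, feeding each class in $S$ at rate $1/(|S|-1)$ for a unit of time gives a positive multiple of $u_S$.

For $n=4$, the closure in Theorem \ref{thm:main} is needed. Suppose $v_4$ were a workload function, and let $w(A)=\ind\{1\in A\}g_1(A)$, with $g_1$ as in (\ref{gi}). Both $w$ and $v_4-w$ are in $\cals$, so every defining inequality of $\cals$ that is tight at $v_4$ is tight at $w$. Hence $w$ vanishes on pairs, and its values on any two triples containing $4$ sum to $w(E)$. As $w(\{2,3,4\})=0$, we get $g_1(E)=w(E)=0$. So class 1 brings no work at times when $W_E>0$, and in particular it has no atoms. Since $W_E>0$ on $(-\tau_E,0]$, it follows that $W_{E-1}(0)=W_E(0)$. This contradicts $v_4(E-1)<v_4(E)$. \hfill$\Box$}
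\end{rem}

\subsection{Generalized Symmetry}

A function of the form $\phi(a(A))$, with weights $a_i>0$, is called generalized symmetric \cite{fg}. It belongs to $\cals$ whenever $\phi$ is increasing and convex with $\phi(0)=0$. Queues require the same of $\phi(x)/x$.

\begin{thm}
{\rm (i) A function $\phi(|A|)$ with $\phi(0)=0$ is in $\calk$ if and only if $\phi(k)/k$ is nonnegative, increasing and convex on $\{1,\dots,n\}$.

\noindent(ii) Let $\phi$ be continuous on $[0,\infty)$, with $\phi(0)=0$. Then $\phi(a(A))$ is in $\calk$ for all $n$ and all positive weights if and only if $\phi(x)/x$ is nonnegative, increasing and convex on $(0,\infty)$.}
\end{thm}

\begin{pf}
Suppose $\psi(x)=\phi(x)/x$ has the three properties. On the finitely many values $a(A)$, $A\ne\emptyset$, it agrees with a nonnegative combination of the constant $1$ and functions $(x-t)^+$, $t\ge0$. Hence
$$\phi(a(A))=\sum_ia_i\,\ind\{i\in A\}\,\psi(a(A))$$
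belongs to $\calk$. This proves sufficiency in both parts.

For necessity in (i), let $\bar g_i(k)$ be the average of $g_i$ in (\ref{rep}) over the $k$-sets that contain $i$. Averaging (\ref{rep}) over all $k$-sets gives $\phi(k)/k=\frac1n\sum_i\bar g_i(k)$. Averaging the inequalities that express $g_i\in\cals$ shows that each $\bar g_i$ is nonnegative, increasing and convex. For (ii), apply (i) with all weights equal to $\delta$, for every $n$ and $\delta$, and use continuity.
\end{pf}

In particular, with exchangeable sources, the mean work {\it per source} is always convex in the number of sources. For $n\ge3$ and $1<p<2$, the function $|A|^p$ defines a polymatroid that is not a limit of queues.

\subsection{Groups and Matroids}

The policies in \cite{ly} rank groups of classes by priority, and meet the side constraints within each group. Suppose $E$ is one group, and $G$ is the set of all classes ranked above it. The performance polytope of the group is then $\calb(b_G)$, where
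$$b_G(A)=b(A\cup G)-b(G),\qquad A\subseteq E,$$
and $b$ is the workload function on $E\cup G$. A group has more freedom than a whole queue.

\begin{thm}
\label{thm:group}
{\rm For any nonempty finite $G$ disjoint from $E$, the closure of the set of functions $b_G$ is $\call$.}
\end{thm}

\begin{pf}
If $h$ is a ladder on $E\cup G$, then $h_G(A)=\max_k\{a^k(A)-t'_k\}$, where $t'_k=t_k-a^k(G)+h(G)\ge0$. As $h_G\ge0$, we may add a zero term, so $h_G$ is a ladder. Hence $b_G\in\call$ for every queue. Conversely, let $g\in\call$ and $i\in G$. The function $b(A)=\ind\{i\in A\}g(A\cap E)$ on $E\cup G$ is a limit of workload functions by Theorem \ref{thm:main}, and it has $b_G=g$.
\end{pf}

Recall that a cyclic flat of a matroid is a flat that is a union of circuits, and that a matroid is {\it nested} if its cyclic flats form a chain \cite{bdm}. We use Nguyen's theorem \cite{nguyen}: the rank function of a connected matroid of positive rank spans an extreme ray of the cone of polymatroid rank functions.

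\begin{thm}
{\rm Let $\calb(b)$ be the base polytope of a matroid. Then $b\in\calk$ if and only if every connected component of the matroid has rank at most one, and $b\in\call$ if and only if every component is nested.}
\end{thm}

\begin{pf}
The function $b$ is additive over components. Both cones are preserved by restriction to a subset of classes and by the addition of classes of zero weight. So we may assume the matroid is connected and of positive rank. Its rank function is $f$ in (\ref{dual}). By Nguyen's theorem, $b$ lies in $\calk$ only if it is a single rooted ladder, and in $\call$ only if it is a single ladder.

If $b$ has a root $i$, then $b(E-i)=0$, so $f(E)=f(\{i\})\le1$. Conversely, rank one gives $b=u_E$.

If $b$ is a ladder, then for suitable constants $s_k$,
\begin{equation}
\label{minform}
f(B)=\min_k\{s_k+a^k(B)\}.
\end{equation}
Let $k$ attain the minimum at a cyclic flat $Z$. For $j\notin Z$, the equality $f(Z+j)=f(Z)+1$ forces $a^k_j\ge1$. For $j\in Z$, the equality $f(Z-j)=f(Z)$ forces $a^k_j=0$. So $Z$ is the zero set of $a^k$, and these zero sets form a chain. Conversely, every matroid satisfies $f(B)=\min_Z\{f(Z)+|B\setminus Z|\}$, the minimum being over cyclic flats. If these form a chain, substitution in $b(A)=f(E)-f(E\setminus A)$ exhibits $b$ as a ladder.
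\end{pf}

\section{Independent Classes}
\label{sec:indep}

The episodes in Lemma \ref{lem:episode} synchronize the classes. We now ask whether more linear laws hold when $X_1,\dots,X_n$ are mutually independent.

\begin{thm}
\label{thm:indep}
{\rm The workload functions of queues with independent classes generate $\calk$ as a closed convex cone if and only if $n\le4$.}
\end{thm}

\begin{pf}
Let $n\le4$. The generators in Theorem \ref{thm:small} all have the form $\ind\{i\in A\}(a(A)-t)^+$. Feed each class $j\ne i$ at the constant rate $\epsilon a_j$. Let class $i$ alternate, with a uniform shift, between unit intervals of rate $1+\epsilon(a_i-t)$ and of rate $0$. Only class $i$ is random, so the classes are independent. For small $\epsilon$, we have $W_A\equiv0$ if $i\notin A$. If $i\in A$, then in each period $W_A$ rises linearly to $\epsilon(a(A)-t)^+$ and drains in time $O(\epsilon)$. Hence
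$$b(A)=\tfrac{\epsilon}{4}\,\ind\{i\in A\}(a(A)-t)^++O(\epsilon^2).$$
Rescale by $4/\epsilon$ and let $\epsilon\to0$.

For the converse, by restriction, it suffices to take $n=5$. Consider the rooted ladder
$$b^*(A)=\ind\{5\in A\}\,\max\{0,\ |A\cap\{3,4\}|-1,\ |A\cap\{1,2,3,4\}|-2\}.$$
Writing sets as strings, $b^*$ equals $2$ on $E$, equals $1$ on $345$, $1345$, $2345$, $1235$ and $1245$, and vanishes elsewhere. Let $\ell(w)$ be the sum of the slacks, at $w$, of all the monotonicity and supermodularity inequalities that are tight at $b^*$. We show that for some $\epsilon>0$, every queue with independent classes satisfies
\begin{equation}
\label{indepineq}
\ell(b)\ge\epsilon\,b(E).
\end{equation}
Since $\ell(b^*)=0$, this will prove the theorem.

\medskip\noindent{\bf Step 1.} Suppose all the slacks in $\ell$ vanish at a set function $w$. Then $w$ vanishes wherever $b^*$ does, $w(345)=w(1345)=w(2345)$, and any two of $w(1345)$, $w(1235)$, $w(1245)$ sum to $w(E)$. Hence $w=w(E)b^*/2$. Each coordinate of $w-w(E)b^*/2$ is therefore a linear combination of these slacks. So there is a constant $C$ with
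\begin{equation}
\label{rigid}
|w(A)-w(E)b^*(A)/2|\le C\ell(w),\qquad w\in\cals,\quad A\subseteq E.
\end{equation}

\noindent{\bf Step 2.} Suppose a queue with independent classes violates (\ref{indepineq}). Let $W$ be the random set function $W_A(0)$, which lies in $\cals$. With positive probability,
$$\Ex[\ell(W)\mid X_5]<\epsilon\,\Ex[W_E\mid X_5]<\infty.$$
Fix such a realization of $X_5$, and condition on it from now on. This does not affect the joint law of $X_1,\dots,X_4$. Put $\mu=\Ex W_E/2>0$ and $V=W/\mu$. By (\ref{rigid}),
$$\Ex|V_A-V_Eb^*(A)/2|=O(\epsilon),\qquad A\subseteq E,$$
where here and below the implied constants are absolute.

For $j\le4$, we have $b^*(E-j)=1$, and $V_{E-j}$ does not depend on $X_j$. So replacing $X_j$ by an independent copy changes $V_E$ by $O(\epsilon)$ in $L^1$. Doing this for $j=1,\dots,4$ in turn produces an independent copy $V'_E$ of $V_E$. By Jensen's inequality, $\Ex|V_E-2|\le\Ex|V_E-V_E'|=O(\epsilon)$. Hence
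\begin{equation}
\label{conc}
\Ex|V_A-b^*(A)|=O(\epsilon),\qquad A\subseteq E.
\end{equation}

\noindent{\bf Step 3.} Let $T_A$ be a median of $\tau_A$, and let $r_j=\rho_j/\mu$ for $j\le4$. If $j\in A$, then $X_j[-\tau_A,0]\ge W_A-W_{A-j}$ by (\ref{reich}). Thus
$$X_j[-T_A,0]\ \ge\ (W_A-W_{A-j})\,\ind\{\tau_A\le T_A\}.$$
If $j\notin A$, then $W_{A+j}-W_A\ge X_j[-\tau_A,0]$, and so
$$X_j[-T_A,0]\,\ind\{\tau_A\ge T_A\}\ \le\ W_{A+j}-W_A.$$
In this case the two factors on the left are independent. Taking expectations and using (\ref{conc}), we obtain
\begin{align*}
r_jT_A&\ \ge\ \tfrac12[b^*(A)-b^*(A-j)]-O(\epsilon), && j\in A,\\
r_jT_A&\ \le\ 2[b^*(A+j)-b^*(A)]+O(\epsilon), && j\notin A.
\end{align*}
For $A=345$ and $B=1245$, these give
$$r_3T_A\ge\tfrac12-O(\epsilon),\quad r_1T_B\ge\tfrac12-O(\epsilon),\quad r_1T_A=O(\epsilon),\quad r_3T_B\le2+O(\epsilon).$$
The product of the first two quantities equals the product of the last two. This is impossible when $\epsilon$ is small enough.
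\end{pf}

We leave open the description of the smaller cone for $n\ge5$, and whether it is polyhedral.

\section{Many Classes}
\label{sec:many}

\subsection{Approximating a Polymatroid by a Queue}

Let $\alpha_n$ be the infimum of the $\alpha$ such that for every $b\in\cals$ there is $q\in\calk$ with $b\le q\le\alpha b$. By the greedy algorithm, these inequalities say that for every cost vector $c\ge0$, the minimum cost over $\calb(q)$ is between $1$ and $\alpha$ times that over $\calb(b)$. Put
$$C_n=\max_{1\le k\le n}\frac{1}{n-k+1}\binom nk=\Theta(2^n/n^{3/2}).$$

\begin{thm}
\label{thm:approx}
{\rm For $n\ge2$, we have $C_n/n\le\alpha_n\le C_n$. The same bounds hold if $q$ may range over $\call$.}
\end{thm}

\begin{pf}
For the upper bound, let $c(\{i\})=b(\{i\})$. For $|S|\ge2$, let $c(S)\ge0$ be the average of
$$b(S)-b(S-i)-b(S-j)+b(S-i-j)$$
over distinct $i,j\in S$. Then $q=\sum_Sc(S)u_S\in\calk$. Fix $A$ with $|A|=s$, and let $\beta_k$ be the average of $b$ over the $k$-subsets of $A$, with $\beta_{-1}=\beta_0=0$. The average of $c$ over these subsets is $\gamma_k=\beta_k-2\beta_{k-1}+\beta_{k-2}\ge0$. Hence
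$$b(A)=\sum_{k=1}^s(s-k+1)\gamma_k,\qquad q(A)=\sum_{k=1}^s\binom sk\gamma_k .$$
The ratio of the two coefficients of $\gamma_k$ is $\binom s{k-1}/k$. It equals $1$ at $s=k$ and increases with $s$, so it lies in $[1,C_n]$.

For the lower bound, let $r\le n-1$ attain the maximum in $C_n$. Following Graham and Sloane \cite{grs}, classify the $r$-sets by the sum of their elements modulo $n$, and let $\mathcal F$ be a largest class. Then $|\mathcal F|\ge\binom nr/n$, and no two members of $\mathcal F$ differ by a single exchange. Let
$$b(A)=(|A|-r)^++\ind\{A\in\mathcal F\}.$$
This is the nullity function of a sparse paving matroid, so $b\in\cals$. We claim that any ladder $h$ that vanishes wherever $b$ does satisfies
\begin{equation}
\label{peaks}
h(E)\ge\sum_{F\in\mathcal F}h(F).
\end{equation}

Let $F\in\mathcal F$ have $h(F)>0$, and let $k$ be a maximizing index for $F$. For $i\in F$ and $j\notin F$ we have $h(F-i+j)=0$, and therefore
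\begin{equation}
\label{gap}
a^k_i\ge a^k_j+h(F).
\end{equation}
So $F$ is the set of the $r$ largest coordinates of $a^k$, and distinct such sets have distinct indices. List them as $F_1,\dots,F_N$, with indices $k_1<\dots<k_N$; we may assume $N\ge1$. Let $\theta_p=\min_{i\in F_p}a^{k_p}_i$ and $\theta_0=0$.

For each $p$ there is $j_p\notin F_p$ with $a^{k_p}_{j_p}\ge\theta_{p-1}$. For $p=1$ any $j_1\notin F_1$ will do. For $p\ge2$, take $j_p\in F_{p-1}\setminus F_p$ and use $a^{k_p}\ge a^{k_{p-1}}$. Now (\ref{gap}) gives $\theta_p\ge\theta_{p-1}+h(F_p)$. Also,
$$h(E)\ge h(F_N+j_N)\ge h(F_N)+\theta_{N-1}.$$
These inequalities prove (\ref{peaks}).

If $q\in\call$ and $b\le q\le\alpha b$, then (\ref{peaks}) applies to every ladder in a decomposition of $q$. Thus $\alpha(n-r)\ge q(E)\ge\sum_Fq(F)\ge|\mathcal F|$, which gives $\alpha\ge C_n/n$.
\end{pf}

\subsection{The Complexity of the Laws}

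Although $\calk$ is polyhedral for every $n$, its inequalities are hard to recognize. An inequality $\sum_{p=1}^N\mu_pb(A_p)\ge0$ is given by listing $E$, the sets $A_p$ and the rational numbers $\mu_p$.

\begin{thm}
\label{thm:conp}
{\rm Deciding whether a linear inequality holds for all workload functions is coNP-complete.}
\end{thm}

\begin{pf}
By Theorem \ref{thm:main}, an inequality fails for some queue if and only if it fails for some rooted ladder. Keeping one maximizing term for each $A_p$, we may take $m=N$. The root and the maximizing index of each $A_p$ form a certificate: once they are given, the existence of violating parameters $(a,t)$ is a linear program of polynomial size. So the problem is in coNP.

For hardness we reduce from maximum cut. Given a graph and an integer $\kappa\ge0$, create a pair of classes $P_v=\{v',v''\}$ for each vertex $v$. With $f$ as in (\ref{dual}), put $\delta_v=2f(P_v)-f(\{v'\})-f(\{v''\})$, and consider
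\begin{equation}
\label{cut}
\sum_{{\rm edges}\ uv}\big[2f(P_u\cup P_v)-f(P_u)-f(P_v)-2\delta_u-2\delta_v\big]\ \le\ \kappa f(E).
\end{equation}
For a nonempty vertex set $U$, take $b=u_S$ with $S=\bigcup_{v\in U}P_v$. Then $f(B)=\ind\{B\cap S\ne\emptyset\}$, and (\ref{cut}) says that the cut defined by $U$ has at most $\kappa$ edges.

Conversely, suppose every cut has at most $\kappa$ edges, and let $b$ be a ladder. Let $k(v)$ attain the minimum in (\ref{minform}) at $P_v$. Then $f(\{v'\})\le f(P_v)-a^{k(v)}_{v''}$, and likewise with $v'$ and $v''$ interchanged. So $0\le a^{k(v)}(P_v)\le\delta_v$. If $k(u)\le k(v)$, then
$$f(P_u\cup P_v)\le f(P_u)+a^{k(u)}(P_v)\le f(P_u)+\delta_v.$$
Each bracket in (\ref{cut}) is thus at most $|f(P_u)-f(P_v)|$. The sum of these numbers is the integral, over $0\le z\le f(E)$, of the size of the cut defined by $\{v:f(P_v)>z\}$. Hence (\ref{cut}) holds on $\call$, and so for all queues.
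\end{pf}

\begin{rem}
{\rm Under (\ref{dual}), the cone generated by the $u_S$ becomes the cone of coverage functions, or normal polymatroids. Hannula \cite{hannula} proves coNP-completeness for that cone, which by Theorem \ref{thm:small} is smaller than $\calk$ once $n\ge4$. The doubling of classes above is what makes ladders behave like its members. Multiplicative approximation of the submodular function $f$ by simpler classes is studied by Devanur et al.\ \cite{devanur}, and there the factors are polynomial in $n$. Theorem \ref{thm:approx} concerns $b$, which is the function that governs the minimum holding cost. \hfill$\Box$}
\end{rem}

\end{document}
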